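# Coordination of worlds-based agents: one bit of memory vs. none

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agostini, de Jongh and Montagna translated 01-agents into first-order agents so that coordination becomes *sf-coordination*. Their agents consult the whole history of the play. We determine how much an agent has to keep from one round to the next. One bit suffices for the entire first-order paradigm: all agents can be replaced by two-state agents, with the same backgrounds, without changing who coordinates with whom. This is optimal, since there is a family of $\aleph_1$ backgrounds on which two-state agents coordinate and memoryless agents cannot. The translation of 01-agents, on the other hand, needs no memory over a suitable countable background. Over the models of a consistent theory $T$, a Borel translation of the total 01-agents into memoryless agents exists if and only if $T$ has no $\forall\exists$ axiomatization.

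## 1 Introduction

Consider two correspondents, Ada and Bruno, each of whom regards a certain class of structures as possible. Every day each sends the other a postcard bearing one atomic or negated atomic formula. They succeed if, from some day on, each of them gives a complete and correct description of one of his or her own structures, and no finite part of that description is impossible for the other. Earlier cards are forgiven, so they may restart finitely often. This is the game of sf-coordination of Agostini, de Jongh and Montagna [AdJM00].

Now suppose that Ada and Bruno keep neither the cards nor a calendar. Each may think as long as necessary about the card that has just arrived, but forgets everything after answering it. They might try to code the history of the game into the subscripts of the variables. But the cards are also their testimony. If $U(\overline 0)$ holds in Ada's world, then some day she must send exactly that formula, which leaves no room for a code. After a restart she must send it again, and Bruno will answer as he did the first time.

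The main theorem of [AdJM00] says that the game can simulate the coordination of the 01-agents of Montagna and Osherson [MO99]. Its proof uses agents who remember what they have said since the last restart. Our aim is to find out how far this memory can be cut. We show that one bit is enough, not only for the simulating agents but for all first-order agents, and that in general the bit cannot be spared. We also show that the simulation of 01-agents survives with no memory at all over some backgrounds. For Borel translations we determine exactly which elementary classes are such backgrounds.

Memory will be measured as in the *bounded memory states* model of Carlucci, Case, Jain and Stephan [CCJS07]; see also [KS20]. In that setting a learner reads a text, and additional states give additional power. The nearest interactive model we know is the memoryless communication of Arunachalam and Podder [AP20], where messages need be neither true nor exhaustive. Trading states for symbols, and passing a long symbol through a one-bit state by counting, are ideas from Shannon's two-state universal machine [Sha56]. Normal forms of a different kind are known for 01-agents [CJMSS05]. We know of no earlier bound on memory in the first-order coordination paradigm.

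Sections 2 and 3 recall the two paradigms. Section 4 states and proves the results.

## 2 The sf-coordination paradigm

### 2.1 Notation

Fix a countable, recursively presented vocabulary with equality, and variables $x_0,x_1,\dots$. A *literal* is an atomic formula or the negation of one. A set or sequence *decides* a literal if it contains that literal or its complement. We put $V=\{x_i=x_i\mid i\in N\}$.

Let $h$ map the variables onto a structure $\mathcal M$. The set of literals true in $\mathcal M$ under $h$ is a *diagram* of $\mathcal M$. It includes $V$ and determines $\mathcal M$ up to isomorphism. An *environment* for $\mathcal M$ is an $\omega$-sequence whose range is a diagram of $\mathcal M$.

Whenever the worlds $\mathcal N_U=\langle N,U,s,0\rangle$ are mentioned, the vocabulary is $\{=,U,s,\overline0\}$, as in [AdJM00]. Different sets $U\subseteq N$ give nonisomorphic worlds.

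*SEQ* is the set of finite sequences of literals. We write $\sigma|_t$ for the first $t$ terms of $\sigma$, $\sigma^{(k)}$ for $\sigma$ without its first $k$ terms, and $\sqsubseteq$ for the prefix relation. For sequences of equal length, $\sigma\oplus\tau=\sigma_0\tau_0\sigma_1\tau_1\cdots$.

**Convention (1)** *$\beta_0,\beta_1,\dots$ is a recursive list of literals in which every literal occupies infinitely many even and infinitely many odd places.*

### 2.2 Agents and coordination criteria

**Definition (2)** *A* basic agent *is a partial map from SEQ to literals. The* play *of basic agents $\Psi,\Phi$ is the pair of sequences given by $\psi_t=\Psi(\phi|_t)$ and $\phi_t=\Phi(\psi|_t)$. An* agent *is a pair $\langle\Psi,\mathbf A\rangle$, where the* background *$\mathbf A$ is a nonempty class of structures.*

*Agents $\langle\Psi,\mathbf A\rangle$ and $\langle\Phi,\mathbf B\rangle$* sf-coordinate *if the play is infinite and, for some $k$:*

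*(a) $\psi^{(k)}$ is an environment for a member of $\mathbf A$, and $\phi^{(k)}$ for a member of $\mathbf B$;*

*(b) each finite part of $\psi^{(k)}$ is satisfiable in a member of $\mathbf B$, and each finite part of $\phi^{(k)}$ in a member of $\mathbf A$.*

*They coordinate* directly *if this holds with $k=0$.*

This is the criterion of [AdJM00]. Outputs are literals, as they are in the construction given there.

**Definition (3)** *An infinite play has* outcome *$(D,E)$ if, for some $k$, the sets $D=range(\psi^{(k)})$ and $E=range(\phi^{(k)})$ are diagrams. The outcome is* direct *if $k=0$ will do.*

A play has at most one outcome, because no diagram properly includes another. The outcome and the backgrounds determine whether the agents sf-coordinate. In fact only the two structures described matter. Indeed, a finite set of literals is satisfiable in $\mathcal M$ just in case some substitution of variables carries it into a given diagram of $\mathcal M$, so (b) does not depend on the choice of diagrams.

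**Definition (4)** *An* $m$-state *basic agent is given by an opening literal and a partial function $\delta$ on pairs consisting of a state in $\{0,\dots,m-1\}$ and a literal. At time $0$ it says its opening literal and is in state $0$. If at time $t$ it is in state $q$, its partner says $\beta$, and $\delta(q,\beta)=(q',\beta')$, then at time $t+1$ it says $\beta'$ and is in state $q'$. A one-state agent is* memoryless.

Such an agent has no clock and does not see its own last move. We bound only what is kept between rounds, not the length of a literal or the work done within a round.

A play splits into two *threads*, $\psi_0\phi_1\psi_2\cdots$ and $\phi_0\psi_1\phi_2\cdots$, in which each literal answers the preceding one. Its *transcript* is $\psi\oplus\phi$. For $\varrho\in SEQ$ put

$$\varrho^\Psi=\begin{cases}\varrho\,\Psi(\tau)&\text{if }\varrho=\sigma\oplus\tau,\\ \varrho\,\Psi(\sigma)&\text{if }\varrho=(\sigma\oplus\tau)\beta\text{ for a literal }\beta.\end{cases}$$

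Starting from $\emptyset$ and applying this operation with $\Psi,\Phi,\Psi,\dots$ in turn produces the initial segments of the transcript.

## 3 The LC-paradigm

**Definition (5)** *A* 01-agent *is a partial map from finite binary sequences to $\{0,1\}$. Plays are formed as in Definition (2). Two 01-agents* $\eta s$-coordinate *if their play is infinite and their moves differ at only finitely many stages.*

Let $U\langle\Psi,\Phi\rangle$ be the set of stages at which $\Psi$ plays $1$ against $\Phi$. Let $\mathbf W_\Psi$ consist of the worlds $\mathcal N_U$ such that $U$ is a finite variant of $U\langle\Psi,\Theta\rangle$ for some $\Theta$ that $\eta s$-coordinates with $\Psi$.

Proposition (8) of [AdJM00] associates a basic agent $\Psi^\circ$ with each 01-agent $\Psi$, so that $\Psi$ and $\Phi$ $\eta s$-coordinate iff $\langle\Psi^\circ,\mathbf W_\Psi\rangle$ and $\langle\Phi^\circ,\mathbf W_\Phi\rangle$ sf-coordinate. Our proofs do not depend on that result.

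## 4 The main results

The first two propositions show that the paradigm requires exactly two states.

**Proposition (6)** *With every basic agent $\Psi$ one can associate a two-state agent $\Psi^\sharp$ so that, for all $\Psi$ and $\Phi$, the play of $\Psi,\Phi$ and the play of $\Psi^\sharp,\Phi^\sharp$ have the same outcome or both have none. Hence, for all backgrounds,*

$$\langle\Psi,\mathbf A\rangle,\langle\Phi,\mathbf B\rangle\text{ sf-coordinate}\iff\langle\Psi^\sharp,\mathbf A\rangle,\langle\Phi^\sharp,\mathbf B\rangle\text{ sf-coordinate}.$$

*If $\Psi$ is total, so is $\Psi^\sharp$. If $\Psi$ is partial recursive, so is $\Psi^\sharp$.*

The last clause is not claimed to be uniform in an index for $\Psi$.

**Proposition (7)** *There are classes $\mathbf A_\xi,\mathbf B_\eta$ $(\xi,\eta<\omega_1)$ of worlds $\mathcal N_U$ such that the requirement*

$$\langle\Psi_\xi,\mathbf A_\xi\rangle\text{ and }\langle\Phi_\eta,\mathbf B_\eta\rangle\text{ sf-coordinate for all }\xi,\eta$$

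*is met by some two-state agents $\Psi_\xi,\Phi_\eta$, but by no memoryless ones, recursive or not.*

Apart from one-element worlds, the bit is needed only for restarting.

**Proposition (8)** *There is a recursive operator $\Psi\mapsto\Psi^\flat$ from basic agents to memoryless agents, preserving totality, with the following property. If all members of $\mathbf A$ and $\mathbf B$ have at least two elements, then $\langle\Psi^\flat,\mathbf A\rangle$ and $\langle\Phi^\flat,\mathbf B\rangle$ sf-coordinate iff $\langle\Psi,\mathbf A\rangle$ and $\langle\Phi,\mathbf B\rangle$ coordinate directly.*

**Corollary (9)** *(a) Let $\mathbf F=\{\mathcal N_U\mid U\text{ finite}\}$. There is a recursive operator $F$ from 01-agents to memoryless agents such that $\Psi,\Phi$ $\eta s$-coordinate iff $\langle F\Psi,\mathbf F\rangle,\langle F\Phi,\mathbf F\rangle$ sf-coordinate.*

*(b) For total 01-agents there is also such an operator with the original backgrounds $\mathbf W_\Psi,\mathbf W_\Phi$ in place of $\mathbf F$.*

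Which other backgrounds could replace $\mathbf F$? Let $T$ be a consistent theory. A *translation over $T$* is a map $F$ from total 01-agents to basic agents such that $\Psi,\Phi$ $\eta s$-coordinate iff $\langle F\Psi,\mathrm{Mod}(T)\rangle,\langle F\Phi,\mathrm{Mod}(T)\rangle$ sf-coordinate. Spaces of agents carry the product topology, with "undefined" treated as one more discrete value.

**Proposition (10)** *For a consistent theory $T$ the following are equivalent.*

*(a) $T$ has no $\forall\exists$ axiomatization.*

*(b) There is a continuous translation over $T$ into memoryless agents.*

*(c) There is a Borel translation over $T$ into memoryless agents.*

For example, such a translation exists over the linear orders with a greatest element. It does not exist over all linear orders, over groups, or over fields.

### 4.1 Two states suffice

Informally, $\Psi^\sharp$ behaves as follows.

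- At first it acts as if its partner were a copy of itself. It recites the outcome of $\Psi$ against $\Psi$, and spells out a name for $\Psi$ through the order of certain members of $V$.
- If the names differ, both agents notice at the same time, and the threads take on different jobs. One carries the growing transcript of $\Psi$ and $\Phi$, coded by members of $V$.
- The other thread walks through a fixed graph whose vertices are the literals. Each agent hears the two threads alternately, so it can use its bit to carry one steering instruction from the first to the second.

Partition $V$ recursively into distinct literals $c_n,d_n,e_n,r_n,g_n,a_n^0,a_n^1$ $(n\in N)$. Using a recursive bijection between *SEQ* and $N$, write $r[\varrho]$ for the $r_n$ whose index codes $\varrho$. Let $\alpha_0,\alpha_1,\dots$ list the atomic formulas outside $V$, recursively and without repetition.

Give the basic agents distinct *names* $\nu_\Psi\in\{0,1\}^\omega$, so that the countably many partial recursive agents receive recursive names.

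If the play of $\Psi$ against itself has an outcome $(D,D)$, let $\gamma^\Psi_n$ be whichever of $\alpha_n,\neg\alpha_n$ lies in $D$. Otherwise let $\gamma^\Psi_n=\alpha_n$, except that $x_1=x_0$ is negated. In the latter case $\{\gamma_n^\Psi\mid n\in N\}$ is unsatisfiable.

The next definition mentions a total recursive function $Q$ from nonempty sequences to $\{0,1\}$. It is the same for all agents and is specified below.

**Definition (11)** *$\Psi^\sharp$ opens with $c_0$ and has the following transitions, where $b=\nu_\Psi(n)$.*

| literal heard | in state 0 | in state 1 |
|---|---|---|
| $c_n$ | $(0,d_n)$ | $(0,c_{n+1})$ |
| $d_n$ | $(0,e_n)$ | $(0,\beta_n)$ |
| $e_n$ | $(1,r_n)$ | $(0,c_0)$ |
| $r_n=r[\varrho]$ | $(Q(\varrho^\Psi),r[\varrho^\Psi])$ | $(0,g_n)$ |
| $g_n$ | $(0,\gamma_n^\Psi)$ | $(0,c_0)$ |
| $\alpha_n$ or $\neg\alpha_n$ | $(0,a_n^b)$ | $(0,c_0)$ |
| $a_n^b$ | $(1,a_n^{1-b})$ | $(0,c_{n+1})$ |
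| $a_n^{1-b}$ | $(Q(\emptyset^\Psi),r[\emptyset^\Psi])$ if $b=0$; $(0,c_0)$ if $b=1$ | $(0,c_{n+1})$ |
| $\neg x_i=x_i$ | $(0,c_0)$ | $(0,c_0)$ |

Call an entry *public* if it is in the last column or in one of the first two rows. Public entries involve neither $\Psi$ nor $Q$, and they all lead to state $0$. Let $G$ be the directed graph on the literals with an edge from $\beta$ to $\beta'$, labelled $q$, for each public entry $\delta(q,\beta)=(0,\beta')$.

**Lemma (12)** *Given literals $\beta,\beta'$ and a parity, one can effectively find a walk in $G$ from $\beta$ to $\beta'$ whose length is at least $2$ and has that parity, and whose interior vertices lie in $V$.*

*Proof:* From $\beta$ one reaches some $c_m$ in at most two steps, entering only members of $V$. Use $d_n\to e_n\to c_0$, or $r_n\to g_n\to c_0$, or in the other cases the edge labelled $1$. Continue along
$$c_m\to c_{m+1}\to\dots\to c_n\to d_n\to\beta_n,$$
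where $n\ge m$ and $\beta_n=\beta'$. By Convention (1), $n$ can have either parity. ■

Let $\psi,\phi$ be any infinite sequences of literals. Let $k(t)$ be the least $k\le t$ such that neither $\{\psi_i\mid k\le i<t\}$ nor $\{\phi_i\mid k\le i<t\}$ contains a complementary pair. Call these sets, for $k=k(t)$, $D_t$ and $E_t$. The function $k(t)$ is nondecreasing. Let $\ell(t)$ be the greatest $\ell\le t$ such that both $D_t$ and $E_t$ decide all of $\beta_0,\dots,\beta_{\ell-1}$.

**Definition (13)** *The* walk of $\psi,\phi$ *is the walk $w_0w_1\cdots$ in $G$ with $w_0=c_0$ that is built in stages $t=0,1,\dots$. At stage $t$, append walks supplied by Lemma (12) so as to reach the following targets in order:*

*(a) $c_0$, at an even position;*

*(b) $\neg c_0$, at an odd position, if $t>0$ and $k(t)\ne k(t-1)$;*

*(c) each $\beta_i\in D_t$ with $i<\ell(t)$, at an odd position;*

*(d) each $\beta_i\in E_t$ with $i<\ell(t)$, at an even position.*

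Put $\zeta=\psi\oplus\phi$. Stages $0,\dots,t$ depend only on $\zeta|_{2t}$, and every stage adds at least two edges. So the edge from $w_j$ to $w_{j+1}$ is added at a stage $t$ with $2t\le j$, and its label can be computed from $\zeta|_{j+1}$. Define $Q(\zeta|_{j+1})$ to be this label. This completes the construction.

**Lemma (14)** *(a) Against itself, $\Psi^\sharp$ says for $n=0,1,\dots$ the blocks*
$$c_n,\ d_n,\ e_n,\ r_n,\ g_n,\ \gamma_n^\Psi,\ a_n^b,\ a_n^{1-b}\qquad(b=\nu_\Psi(n)).$$

*(b) Suppose that $\nu_\Psi$ has $0$ and $\nu_\Phi$ has $1$ at the first place where they differ. If the play of $\Psi,\Phi$ is finite, so is that of $\Psi^\sharp,\Phi^\sharp$. Otherwise let $\zeta$ be its transcript and $w$ its walk. There is $t_0$ such that at each time $t_0+j$ one agent says $r[\zeta|_{j+1}]$ and the other says $w_j$. The one who says $w_j$ is $\Psi^\sharp$ for odd $j$ and $\Phi^\sharp$ for even $j$.*

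*Proof:* (a) This is read off the table. The state is $1$ on saying $r_n$ or $a_n^{1-b}$, and $0$ at all other times.

(b) Let the names first differ at $n$. The table treats $\alpha_i$ and $\neg\alpha_i$ alike. So both agents proceed as in (a) until, in state $0$, they say $a_n^0$ and $a_n^1$ respectively. Let $t_0$ be the next time.

We prove the assertion by induction on $j$, adding that the agent who says $r[\zeta|_{j+1}]$ is then in state $Q(\zeta|_{j+1})$ and that the other is in state $0$. For $j=0$ this is the row for $a_n^{1-b}$.

Assume it for $j$. The first agent hears $w_j$ in the state that labels the edge to $w_{j+1}$. It therefore says $w_{j+1}$ and enters state $0$. The second hears $r[\zeta|_{j+1}]$ in state $0$, and it is its turn to extend the transcript. It says $r[\zeta|_{j+2}]$ and enters state $Q(\zeta|_{j+2})$.

If the original play is finite, the same induction runs until the first undefined term of the transcript is requested, and the new play stops there. ■

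*Proof of Proposition (6):* Suppose first that $\Psi=\Phi$. By Lemma (14)a, $\Psi^\sharp$ lists $V\cup\{\gamma_n^\Psi\mid n\in N\}$ without repetition. If the original outcome is $(D,D)$, this set is $D$. If there is no original outcome, the set is unsatisfiable and every proper tail omits $c_0$, so there is no new outcome.

Now let $\Psi\ne\Phi$. By symmetry we may apply Lemma (14)b, and we may assume that the original play is infinite. From time $t_0$ on, $\Psi^\sharp$ says the targets at odd positions and $\Phi^\sharp$ says those at even positions. Everything else they say is in $V$. Note that if $k'$ witnesses an outcome of the original play, then $k(t)\le k'$ for all $t$.

*Case 1: $k(t)$ is unbounded.* The original play has no outcome. Neither has the new one, since $\Psi^\sharp$ says the unsatisfiable literal $\neg c_0$ infinitely often.

In the remaining cases $k(t)$ has a final value $k$. The sets $D=range(\psi^{(k)})$ and $E=range(\phi^{(k)})$ then contain no complementary pair. Any outcome of the original play consists of subsets of $D$ and $E$, and so equals $(D,E)$.

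*Case 2: $D$ or $E$ leaves some literal undecided.* The original play has no outcome. Moreover $\ell(t)$ is bounded, so the new agents say only finitely many different literals outside $V$. The new play has no outcome either.

*Case 3: $D$ and $E$ decide every literal.* Then $\ell(t)\to\infty$. So $\Psi^\sharp$ says each member of $D$ infinitely often, and eventually says only members of $D\cup V$. The same holds for $\Phi^\sharp$ and $E$. If $D$ and $E$ are diagrams, they include $V$, and both plays have outcome $(D,E)$. Conversely, if the new play has outcome $(D',E')$, then $D\subseteq D'$ and $E\subseteq E'$. Since $D$ and $E$ decide every literal, equality holds, and $(D,E)$ is the original outcome.

Totality is clear from the table. If $\Psi$ is partial recursive, then $\nu_\Psi$ is recursive. So is $n\mapsto\gamma_n^\Psi$, because a recursively enumerable diagram is recursive. Hence $\Psi^\sharp$ is partial recursive. ■

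### 4.2 One state does not suffice

**Lemma (15)** *In an infinite play of memoryless agents, a literal that an agent says three times is said by that agent infinitely often. There are only finitely many such literals.*

*Proof:* Let $f,g$ be the reply functions of the agents. Then $\psi_{t+2}=f(g(\psi_t))$, so $(\psi_{2t})_t$ and $(\psi_{2t+1})_t$ are orbits of $f\circ g$. A literal said three times is repeated in one of these two orbits. It therefore lies on the finite cycle in which that orbit ends. The argument for $\phi$ is symmetric. ■

*Proof of Proposition (7):* Choose distinct sets $X_\xi\subseteq N$ for $\xi<\omega_1$. Let $\mathcal M(\xi,\eta)$ be the world $\mathcal N_U$ with
$$0\in U\iff\xi\le\eta,\qquad 2n+1\in U\iff n\in X_\xi,\qquad 2n+2\in U\iff n\in X_\eta.$$
Put $\mathbf A_\xi=\{\mathcal M(\xi,\eta)\mid\eta<\omega_1\}$ and $\mathbf B_\eta=\{\mathcal M(\xi,\eta)\mid\xi<\omega_1\}$.

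*Two states.* By Proposition (6) we may use unlimited memory. For each $\xi$, list the ordinals $\le\xi$ as $\xi_0=\xi,\xi_1,\dots$, allowing repetitions. At even times $\Psi_\xi$ transmits all the sets $X_{\xi_i}$, dovetailed bit by bit, using $x_0=x_0$ and $x_1=x_1$. The agent $\Phi_\eta$ does the same for $\eta$. Both consider the hypotheses
$$H_{2i}:\ X_\xi=X_{\eta_i},\qquad H_{2i+1}:\ X_\eta=X_{\xi_i}.$$
At least one is true, and the first true one has even index iff $\xi\le\eta$. Each false one is eventually refuted by the transmitted bits. So the first unrefuted hypothesis yields a guess about $U(\overline0)$ that is eventually correct.

At time $2n+1$ each agent says $\beta_n$ if it is true, under $x_i\mapsto i$, in every $\mathcal N_U$ that fits the current guess and the known bits of $X_\xi$ and $X_\eta$. Otherwise it says $x_0=x_0$. The truth of a literal depends on at most one bit of $U$. Hence, once the guess has settled, both produce environments for $\mathcal M(\xi,\eta)\in\mathbf A_\xi\cap\mathbf B_\eta$.

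*One state.* Suppose memoryless agents meet the requirement, and let $(D,E)$ be the outcome for $\Psi_\xi,\Phi_\eta$. Then $D$ is a diagram of some $\mathcal M(\xi,\eta')$. Each of its literals $U(\overline{2n+2})$ or $\neg U(\overline{2n+2})$ is satisfiable in $\mathbf B_\eta$, so $\eta'=\eta$. Thus
$$U(\overline0)\in D\iff\xi\le\eta.$$

Let $\lambda_m$ be $U(\overline0)$ for odd $m$ and $\neg U(\overline0)$ for even $m$. We construct decreasing sequences of uncountable sets $I_m,J_m\subseteq\omega_1$, and times $t_0<t_1<\cdots$. All pairs in $I_m\times J_m$ will have the same first $t_m$ rounds, with $\psi_{t_m-1}=\lambda_m$ when $m>0$. Start with $I_0=J_0=\omega_1$ and $t_0=0$.

Given stage $m$, and $\sigma,\tau\in SEQ$ of equal length, put
$$I(\sigma,\tau)=\{\xi\in I_m\mid \sigma_i=\Psi_\xi(\tau|_i)\text{ for all }i<length(\sigma)\},$$
and define $J(\sigma,\tau)\subseteq J_m$ symmetrically. The pairs in $I_m\times J_m$ whose play begins with $(\sigma,\tau)$ form exactly the rectangle $I(\sigma,\tau)\times J(\sigma,\tau)$.

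Delete from $I_m$ all those sets $I(\sigma,\tau)$ that are countable, and do likewise for $J_m$. Only countably many ordinals are deleted, so both remainders are unbounded in $\omega_1$. Choose $\xi,\eta$ in the respective remainders, ordered so that $\lambda_{m+1}\in D$.

In their play, a tail with range $D$ cannot begin before $t_m$, since for $m>0$ we have $\psi_{t_m-1}=\lambda_m\notin D$. Hence $\psi_t=\lambda_{m+1}$ for some $t\ge t_m$. Put $t_{m+1}=t+1$, and let $I_{m+1}\times J_{m+1}$ be the rectangle of the first $t+1$ rounds. Its sides are uncountable by the choice of $\xi$ and $\eta$.

For a pair in $I_6\times J_6$, the first agent says each of $U(\overline0)$ and $\neg U(\overline0)$ three times. By Lemma (15) it says both infinitely often. That play has no outcome, a contradiction. ■

### 4.3 Direct coordination needs no memory

A memoryless agent can recompute the simulated play afresh for each literal it has to consider. Its intermediate messages must then be true. We arrange this by using equations about spare variables, and choosing the assignment so that such an equation is true exactly if it gets said.

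Partition the variables recursively into $u_0,u_1$, $y_l$ $(l\in N)$ and $z_{n,\varrho}$ $(n\ge1,\ \varrho\in SEQ\cup\{*\})$. The *mark* $p_{n,\varrho}$ is the literal $z_{n,\varrho}=u_1$.

List all other literals recursively and without repetition as $\theta_0,\theta_1,\dots$, so that $\theta_0$ is $u_0=u_0$ and $z_{m,\varrho}$ occurs in $\theta_n$ only if $m<n$. To do so, take at each step the first unused literal that meets the constraint. Negations of marks are among the $\theta_n$.

**Definition (16)** *Let $n\ge1$. A sequence $\sigma\in SEQ$ is* $n$-ready *if:*

*(a) it has length at least $n$ and contains no complementary pair;*

*(b) it contains an inequation between variables, the first such being, say, $\neg x_i=x_j$;*

*(c) it decides every literal obtained from one of $\theta_0,\dots,\theta_n$ by simultaneously replacing each $y_l$ by $x_l$ and each other variable by $x_i$ or $x_j$.*

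For finite or infinite $\sigma,\tau$, let $T_n$ be the least $t$, if any, such that $\sigma|_t$ and $\tau|_t$ are both $n$-ready. If $T_n$ exists, then $T_1\le\dots\le T_n$ all exist.

When $T_1$ exists we define a substitution $\pi=\pi_{\sigma,\tau}$. Let $\neg x_i=x_j$ be the first inequation between variables in $\sigma$, and put
$$\pi(u_0)=x_i,\qquad\pi(u_1)=x_j,\qquad\pi(y_l)=x_l.$$
By recursion on those $n$ for which $T_n$ exists, put $\pi(z_{n,\varrho})=x_j$ in the following three cases, and $\pi(z_{n,\varrho})=x_i$ otherwise:

(i) $\varrho$ has odd length and $\varrho\sqsubseteq\sigma|_{T_n}\oplus\tau|_{T_n}$;

(ii) $\varrho$ has even length and $\varrho\sqsubseteq\tau|_{T_n}\oplus\sigma|_{T_n}$;

(iii) $\varrho=*$ and $\pi\theta_n\notin range(\sigma|_{T_n})$.

The constraint on the list $(\theta_n)$ makes (iii) legitimate. The literal $\pi\theta_n$ is computable from $\sigma|_{T_n}$ and $\tau|_{T_n}$, and it is decided by $\sigma|_{T_n}$.

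**Definition (17)** *$\Psi^\flat$ opens with $\theta_0$ and replies as follows.*

*(a) To $\theta_n$ or $p_{n,*}$ it replies $p_{n+1,\emptyset}$.*

*(b) To $p_{n,\sigma\oplus\tau}$, with $\sigma,\tau$ both $n$-ready, it replies $\theta_n$ if $\pi_{\sigma,\tau}\theta_n\in range(\sigma)$, and $p_{n,*}$ if not.*

*(c) To any other mark $p_{n,\varrho}$ it replies $p_{n,\varrho^\Psi}$.*

This is a recursive operator, and it preserves totality.

**Lemma (18)** *Let $\psi,\phi$ be the play of $\Psi,\Phi$, and form $T_n$ and $\pi$ from it. Against $\Phi^\flat$, the agent $\Psi^\flat$ says $\theta_0$ only at time $0$. If some $T_n$ does not exist, it says only finitely many of the $\theta_m$. If all $T_n$ exist, then for $n\ge1$:*

*(a) it says $\theta_n$ iff $\pi\theta_n\in range(\psi)$;*

*(b) it says $p_{n,\varrho}$ iff one of (i)–(iii) holds.*

*Proof:* After $\theta_0$, the thread opened by $\Psi^\flat$ consists of episodes $n=1,2,\dots$. In episode $n$ the agents say the marks $p_{n,\varrho}$ for the successive prefixes $\varrho$ of $\psi\oplus\phi$. Those of odd length are said by $\Psi^\flat$. If $T_n$ does not exist, the episode is never completed. Otherwise, when the length $2T_n$ is reached, $\Psi^\flat$ ends the episode. It says $\theta_n$ if $\pi\theta_n\in range(\psi|_{T_n})$, and $p_{n,*}$ if not.

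The other thread is symmetric and has the same numbers $T_n$. In it $\Psi^\flat$ says only the marks of the even-length prefixes of $\phi\oplus\psi$, up to length $2T_n$ in episode $n$.

This proves everything except (a). If all $T_n$ exist, then $\psi$ contains no complementary pair, because $T_n\ge n$. As $\psi|_{T_n}$ decides $\pi\theta_n$, that literal occurs in $\psi$ iff it occurs in $\psi|_{T_n}$. ■

*Proof of Proposition (8):* Suppose the original play has a direct outcome $(D,E)$ describing structures with at least two elements. Then all $T_n$ exist. Let $D$ be the diagram of $\mathcal M$ under $h$.

The literal $\pi p_{n,\varrho}$ is $x_j=x_j$ if one of (i)–(iii) holds. Otherwise it is $x_i=x_j$, which is not in $D$. So by Lemma (18), $\Psi^\flat$ says exactly the literals $\theta$ with $\pi\theta\in D$. These form the diagram of $\mathcal M$ under $h\circ\pi$, which is onto because $\pi(y_l)=x_l$. The same applies to $\Phi^\flat$. Thus the new play has an outcome describing the same two structures.

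Conversely, suppose the new play has outcome $(D',E')$, where $D'$ is the diagram of $\mathcal M$ under $g$. The outcome is direct, since $\theta_0\in V$ is said only at time $0$. All $T_n$ exist, since $D'$ contains infinitely many $\theta_m$. Put $h(x_l)=g(y_l)$.

For a literal $\beta$, let $\beta'$ result from replacing each $x_l$ by $y_l$. Then $\beta'=\theta_n$ for some $n\ge1$, and $\pi\beta'=\beta$. Lemma (18)a gives
$$\beta\in range(\psi)\iff\beta'\in D'\iff\mathcal M\models\beta[h].$$
To see that $h$ is onto, let $v$ be any variable and let $\pi(v)=x_l$. Then $\pi$ sends $v=y_l$ to $x_l=x_l\in range(\psi)$. By Lemma (18)a, the literal $v=y_l$ is in $D'$, so $g(v)=h(x_l)$.

Hence $\psi$ is an environment for $\mathcal M$, and likewise for $\phi$. So the original play has a direct outcome describing the same structures as the new one. The proposition now follows from the observation after Definition (3). ■

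*Proof of Corollary (9):* By Proposition (8) it suffices to reduce $\eta s$-coordination to direct coordination of agents with unlimited memory.

At time $2n$, the agent simulating $\Psi$ says $x_i=x_i$, where $i$ is the move of $\Psi$ at stage $n$. To compute this move, it reads its partner's earlier even-time literals as moves, taking $x_1=x_1$ for $1$ and anything else for $0$. At time $2n+1$ it therefore knows stages $0,\dots,n$ of the 01-play.

Suppose a rule determines $U\cap[0,n]$ from these stages. At time $2n+1$ the agent says $\beta_n$ if that information makes $\beta_n$ true in $\mathcal N_U$ under $x_i\mapsto i$, and it says $x_0=x_0$ otherwise. If the 01-play is finite, so is this play. If it is infinite, the agent's whole output is an environment for $\mathcal N_U$. It remains to choose the rule.

(a) Let $U$ be the set of stages of disagreement. Both agents describe $\mathcal N_U$, which is in $\mathbf F$ iff $\Psi,\Phi$ $\eta s$-coordinate.

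(b) Let $\Psi$ be total. For a finite binary sequence $\varepsilon$, let $S_\varepsilon$ be the set of stages at which $\Psi$ plays $1$ when the opposing moves begin with $\varepsilon$ and afterwards equal its own. These sets are uniformly recursive in $\Psi$. If $\Theta$ $\eta s$-coordinates with $\Psi$, then $U\langle\Psi,\Theta\rangle$ is one of them.

Let $\varepsilon_0,\varepsilon_1,\dots$ recursively list each finite binary sequence infinitely often. At a stage $n$ of agreement, put $n\in U$ iff $\Psi$ plays $1$. If $n$ is the $m$th stage of disagreement, put $n\in U$ iff $n\notin S_{\varepsilon_m}$.

With finitely many disagreements, each agent's set is a finite variant of both $U\langle\Psi,\Phi\rangle$ and $U\langle\Phi,\Psi\rangle$. Both worlds then lie in $\mathbf W_\Psi\cap\mathbf W_\Phi$. With infinitely many, $U$ differs infinitely often from each $S_\varepsilon$, so $\mathcal N_U\notin\mathbf W_\Psi$. ■

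### 4.4 Elementary backgrounds

**Lemma (19)** *If $T$ has a $\forall\exists$ axiomatization, then the set $K$ of pairs of memoryless agents that sf-coordinate over the common background $\mathrm{Mod}(T)$ is $G_\delta$.*

*Proof:* Write the axioms as $\forall\bar v\exists\bar w\,\chi$, with $\chi$ in disjunctive normal form. An $\omega$-sequence of literals is an environment for a model of $T$ iff the following hold:

- each initial segment is satisfiable;
- each literal is decided;
- for each term $t$, some equation $t=x_i$ occurs;
- for each axiom and each tuple $\bar x$ of variables, there are variables $\bar y$ such that all literals of some disjunct of $\chi(\bar x,\bar y)$ occur.

Indeed, by compactness the first three conditions say that the range is a diagram, and the fourth then says that the axioms hold. This is a countable conjunction of open conditions.

The pairs of memoryless agents whose play is infinite form a $G_\delta$ set, on which the play depends continuously on the pair. We work inside this set. Let $K_k$ consist of the pairs for which $\psi^{(k)}$ and $\phi^{(k)}$ are environments for models of $T$. Each $K_k$ is $G_\delta$, and $K=\bigcup_kK_k$.

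Let $O_i$ be the open set of pairs in which the first agent says $x_i=x_i$ at least three times. For $j=1,2$, let $O_{i,j,t}$ be the open set of pairs in which it says this literal for the $j$th time at time $t$. Put
$$C_i=O_i\ \cup\bigcup_{j=1,2}\ \bigcup_{t}\Big(O_{i,j,t}\cap\bigcup_{k\le t}K_k\Big).$$
For fixed $i$ and $j$ the sets $O_{i,j,t}$ are pairwise disjoint. A union of $G_\delta$ subsets of pairwise disjoint open sets is $G_\delta$, and so is a finite union of $G_\delta$ sets. Hence $C_i$ is $G_\delta$.

We claim that $K=\bigcap_iC_i$. For a pair in $K_k$, the literal $x_i=x_i$ is said at some time $t\ge k$. Unless the pair is in $O_i$, this is its first or second occurrence. So the pair is in $C_i$. Conversely, by Lemma (15) every pair lies outside some $O_i$, and $C_i\setminus O_i\subseteq K$. ■

*Proof of Proposition (10):* (a)⇒(b). We use the Chang–Łoś–Suszko theorem [CK90, Theorem 3.2.3 and its proof]: a theory with no $\forall\exists$ axiomatization has a chain of models $\mathcal M_0\subseteq\mathcal M_1\subseteq\cdots$ whose union $\mathcal M$ is not a model. We may take $\mathcal M$ countable, by applying the Löwenheim–Skolem theorem to $\mathcal M$ expanded by a predicate for each $\mathcal M_d$. The chain is not eventually constant, so we may also assume that $\mathcal M_0$ has at least two elements.

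Let $m_0,m_1,\dots$ list each element of $\mathcal M$ infinitely often, with $m_0\in\mathcal M_0$. Simulate the 01-play at even times, as in the proof of Corollary (9). If there are $d$ disagreements among stages $0,\dots,n$, put $h(x_n)=m_n$ when $m_n\in\mathcal M_d$, and $h(x_n)=m_0$ otherwise. At time $2n+1$ say $\beta_n$ if its variables are among $x_0,\dots,x_n$ and $\mathcal M\models\beta_n[h]$. Otherwise say $x_0=x_0$.

If the whole 01-play has exactly $d$ disagreements, the range of $h$ is $\mathcal M_d$, and both agents produce environments for $\mathcal M_d$. If it has infinitely many, both produce environments for $\mathcal M$. So they coordinate directly, over the models of $T$ with at least two elements, iff the 01-agents $\eta s$-coordinate.

Now apply $\flat$. By the proof of Proposition (8), the new agents describe the same structures, so we obtain a translation over $T$. It is continuous, since each reply depends on finitely many values of the 01-agent.

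(b)⇒(c) is trivial.

(c)⇒(a). Suppose $F$ is a Borel translation into memoryless agents and $T$ has a $\forall\exists$ axiomatization. For $r\in\{0,1\}^\omega$, let $\Psi_r$ play $r$ whatever it sees. Then $\Psi_r$ and $\Psi_{r'}$ $\eta s$-coordinate iff $r$ and $r'$ differ finitely.

The Borel map $r\mapsto F\Psi_r$ has a continuous restriction to some dense $G_\delta$ set $X$. Intersecting countably many translates, we may assume that $X$ is closed under finite changes. Fix $r'\in X$. By Lemma (19),
$$\{r\in X\mid(F\Psi_r,F\Psi_{r'})\in K\}$$
is $G_\delta$ in $X$, and hence in $\{0,1\}^\omega$. But it is the countable dense set of finite variants of $r'$. This contradicts the Baire category theorem. ■

*Remark.* With two states, every consistent $T$ admits a continuous translation. Fix a diagram $D$ of a model of $T$, and simulate the 01-play at even times. At time $2n+1$ say $\neg x_0=x_0$ if stage $n$ is a disagreement; this is the restart signal of [AdJM00]. Otherwise say $\beta_n$ if it is in $D$, and $x_0=x_0$ if it is not. Now apply Definition (11), using the table of values of the 01-agent as the name. The literals $\gamma_n$ come from $D$ for every agent, so the resulting map is continuous.

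*Remark.* The word "Borel" in Proposition (10) cannot be omitted in ZFC. Assume the continuum hypothesis, and let $T$ be any theory having a model with at least two elements. We use a domination argument in the style of Rothberger.

List the total 01-agents as $\Psi_\xi$ $(\xi<\omega_1)$. For a pair that does not $\eta s$-coordinate, let $f_{\xi\eta}(n)$ be the first stage of disagreement $\ge n$. Choose functions $h_\eta$ with $h_\eta(n)\ge n$ that eventually dominate each of the countably many $f_{\xi\eta}$ with $\xi\le\eta$. Then $\Psi_\xi$ and $\Psi_\eta$ $\eta s$-coordinate iff infinitely many of the intervals $[n,\max(h_\xi(n),h_\eta(n))]$ are free of disagreements.

Let the simulating agents exchange their moves and the values of $h_\xi,h_\eta$ through members of $V$. Let each say one more term of a fixed environment for the model for every such interval it finds. Applying $\flat$ gives a translation over $T$ into memoryless agents.
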